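# Varying Index Coefficient Models with Binary Index Covariates: Small Divisors and the Limits of the Univariate Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The link functions of a varying index coefficient model can be estimated at the univariate rate when the covariates that multiply them have a nonsingular conditional second moment matrix. We ask how far this condition can be relaxed when the indices combine one continuous covariate with $s$ binary ones. We assume Gaussian errors, Sobolev links and sufficiently overlapping index ranges, and we estimate a link up to an additive constant. For two terms with known distinct indices, we find the minimax risk up to constants, uniformly in the degree of collinearity. It is governed by Diophantine approximation of the index coefficients. In the additive index model, where collinearity is complete, the rate is at best the bivariate one for $s=2$, and at least a logarithmic factor is lost for $s=3$. For that model with $d\ge2$ terms and almost every choice of known indices, the univariate rate is attainable if and only if $s\ge4$ and $d\le s+1$. When $d\le s$ and a rank condition holds, the upper bounds persist for indices that are unknown within a fixed neighborhood, and the indices are root-$n$ estimable. We also give a lower bound on the distance from any estimator to the oracle local linear estimator.

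**Some Key Words:** Additive index model, continued fractions, discrete covariates, minimax lower bound, oracle property, Skoda's division theorem

**Short title:** Index Models and Small Divisors

## 1 Introduction

Index models are attractive because a regression on many covariates can be fitted with the accuracy of a regression on one. Ma and Song (2013) extended this principle to the varying index coefficient model (VICM)

$$Y=\sum\nolimits_{l=1}^d m_l(\mathbf Z^{\mathrm T}\boldsymbol\beta_l)X_l+\varepsilon, \tag{1}$$

in which each term has its own index. Their Theorem 2 gives the univariate squared error rate $n^{-2q/(2q+1)}$ for links with $q$ derivatives. Their Theorem 4 bounds the distance from a two-step estimator of $m_1$ to an oracle that knows the other links.

Both results rest on their Condition (C4), which bounds the eigenvalues of $E(\mathbf X\mathbf X^{\mathrm T}\mid\mathbf Z)$ away from zero. The condition excludes the additive index model $X_1=\cdots=X_d=1$, which they list as a special case of (1). One might hope that (C4) is unnecessary, because terms with different indices can be told apart without help from $\mathbf X$.

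We examine this hope for a common kind of design. Suppose the indices combine a continuous variable $T$, such as age, with indicators $W\in\{0,1\}^s$, such as sex and exposure status. Scaling the coefficient of $T$ to one gives

$$Y=\sum\nolimits_{l=1}^d m_l(U_l)X_l+\varepsilon,\qquad U_l=T+b_l^{\mathrm T}W. \tag{2}$$

A parameter $\kappa\in[0,1]$ measures the smallest eigenvalue in (C4), and $\kappa=0$ covers the additive index model. We assume Gaussian errors and shifts $b_{lj}$ that are small relative to the range of $T$. Our findings for $m_1$, up to an additive constant, are as follows.

1. For $d=2$ and any known $b_1\ne b_2$, an explicit formula gives the order of the minimax risk, uniformly in $\kappa$.
2. For $d=s=2$ and $\kappa=0$, the formula is the bias and variance tradeoff of a bivariate regression, with the resolution restricted to the denominators of a continued fraction. Some identifiable models admit no polynomial rate.
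3. For $\kappa=0$, $d\ge2$ and almost every known $b$, the univariate rate is attainable exactly when the number $p=s+1$ of index covariates is at least $\max(d,5)$.
4. For $d\le s$, under a rank condition, the upper bounds also hold locally when $b$ is unknown. The indices are root-$n$ estimable however slow the rate for the link may be.
5. Even under (C4), there are designs for which no estimator stays uniformly within $o_p(n^{-q/(2q+1)})$ of the oracle.

The threshold has a heuristic explanation, which the proofs do not use. Take $d=2$ and $\kappa=0$. Observations with the same $U_2$ reveal the increments $m_1(t+a_j)-m_1(t)$, where $a=b_1-b_2$. The points reached by such steps inside a bounded interval form a slab in $\mathbb Z^s$, which resembles $\mathbb Z^{s-1}$. The variance of a function recovered from noisy increments on a graph is an effective resistance; see Jochmans and Weidner (2019) for regression on graphs. By Pólya's theorem, this resistance is bounded only when $s-1\ge3$.

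Earlier theory for individual components concerns well-posed designs. This includes Stone (1985) for additive models, Chen (1991) for projection pursuit, and Ferrere et al. (2026) for unknown dependent designs with a joint density. Wahl (2014) allows general designs but requires a positive angle between the component spaces. That angle is zero in (2) when $\kappa=0$. Yuan (2011) studies identifiability of additive index models, and Horowitz and Härdle (1996) treat discrete covariates in a single index.

The closest results concern periodic deconvolution. Johnstone and Raimondo (2004) related boxcar deconvolution to continued fractions, and our calculation for $s=2$ is modeled on theirs. De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) treat several channels. Their upper bounds retain a polynomial loss for each fixed number of channels, so they show no threshold. These papers have one unknown periodic function, and Fourier series diagonalize the problem. Model (2) has $d$ unknown nonperiodic functions, seen only on an interval.

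We reduce estimation in (2) to a Bézout equation for entire functions, an idea from deterministic deconvolution (Berenstein and Yger, 1983; Casey and Walnut, 1994). The new task is to solve the equation with a norm of the optimal order. We use interpolation for two terms, and Skoda's (1972) division theorem with a metric Diophantine estimate for general $d$.

Section 2 gives the minimax rates. Section 3 treats unknown indices and the oracle property, and Section 4 lists what remains open. The conditions and all proofs are in the Appendix.

## 2 Minimax Rates for the Link Functions

We observe $n\ge2$ independent copies of $(Y,T,W,\mathbf X)$ from (2), with $d\ge2$ and $s\ge1$. The coefficients lie in $\mathcal B=\{b:\max_{l,j}|b_{lj}|<1/(20d)\}$. Conditions (A1)–(A3) in the Appendix require that:

- each level of $W$ occurs with density bounded below for $T\in J=[-2,2]$;
- $\mathbf X$ is bounded, with conditional second moment comparable to $\mathbf 1\mathbf 1^{\mathrm T}+\kappa\mathbf I$;
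- the errors are standard normal.

Fix an integer $q\ge2$, a radius $L>0$ and a center $m^0\in H^q(\mathbb R)^d$, and let

$$\mathcal F=\{m:\|m_l-m_l^0\|_{H^q}\le L,\ 1\le l\le d\}.$$

Constants can be moved between links when $\kappa=0$. We therefore use the loss $\|g\|_I^2=\min_c\int_I(g-c)^2$, where $I=[-1,1]$. For a given design law and a known $b$, the minimax risk is

$$R_n=\inf_{\widehat m_1}\sup_{m\in\mathcal F}E\|\widehat m_1-m_1\|_I^2.$$

Our lower bounds hold for each admissible design law. Our estimators use $q$, $\kappa$ and the constants in the conditions, but not the design law. We write $\nu=2q/(2q+1)$.

### 2.1 The risk in terms of small divisors

Let $a=b_1-b_2\ne0$, and label the binary covariates so that $|a_1|=\max_j|a_j|$. Put $\alpha=(a_2,\ldots,a_s)/a_1$. Let $\langle x\rangle$ be the distance from $x$ to the integer lattice in the maximum norm, with $\langle k\alpha\rangle=0$ when $s=1$. With the convention $1/0=\infty$, define

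$$v_k=\frac1{\kappa+\langle k\alpha\rangle^2},\qquad S_N=\sum_{1\le k<N}v_k,\qquad \rho_n=\inf_{N\ge1}\Big(N^{-2q}+\frac{S_N}n\Big), \tag{3}$$

where $N$ ranges over the integers.

**Theorem 1.** *Under Conditions (A1)–(A3), let $b\in\mathcal B$ with $b_1\neq b_2$. Then*

*(i) $R_n\ge c\rho_n$ for every $d\ge2$;*

*(ii) $R_n\le C\rho_n$ if $d=2$.*

*The constants do not depend on $n$ or $\kappa$, and depend on $b$ only through a lower bound for $|a_1|$.*

For $s\ge2$, the vector $\alpha$ is called badly approximable if $\langle k\alpha\rangle\ge ck^{-1/(s-1)}$ for all $k\ge1$. Define $r_n$ by the following table.

| $s$ | $r_n$ | order of $r_n$ at $\kappa=0$ |
|---|---|---|
| $1$ | $\min\{1,(n\kappa)^{-\nu}\}$ | $1$ |
| $2$ | $\min\{n^{-q/(q+1)},(n\sqrt\kappa)^{-\nu}\}$ | $n^{-q/(q+1)}$ |
| $3$ | $[n^{-1}\log\{2\min(n,1/\kappa)\}]^{\nu}$ | $(\log n/n)^\nu$ |
| $\ge4$ | $n^{-\nu}$ | $n^{-\nu}$ |

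**Corollary 1.** *Under the conditions of Theorem 1, the following hold with constants free of $n$ and $\kappa$.*

*(i) $R_n\ge cr_n$ for every $d\ge2$.*

*(ii) If $d=2$, and either $s=1$ or $\alpha$ is badly approximable, then $R_n\le Cr_n$.*

*(iii) If $d=2$, then $R_n\le Cr_n(\log n)^{4q}$ for almost every $b$.*

**Remark 1.** An analysis based on (C4) alone treats $n\kappa$ as the effective sample size. Corollary 1 shows that this is right for $d=2$ and $s=1$. In the setting of (ii), with $\kappa>0$ and $n$ large, the effective sample size is $n\sqrt\kappa$ for $s=2$, $n/\log(2/\kappa)$ for $s=3$, and $n$ for $s\ge4$.

For two binary covariates the formula simplifies. Let $1=k_0\le k_1<k_2<\cdots$ be the denominators of the convergents of an irrational $\alpha$. Its irrationality exponent is $\mu=1+\limsup_j\log k_{j+1}/\log k_j\in[2,\infty]$.

**Corollary 2.** *Under the conditions of Theorem 1, let $d=s=2$ and $\kappa=0$, and let $\alpha$ be irrational. Then*

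$$R_n\asymp\min_{j\ge0}\Big(k_j^{-2q}+\frac{k_j^2}n\Big),\qquad \limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\frac q{q+\mu-1}.$$

**Remark 2.** Here $R_n\to0$, so the link is identified up to a constant. Yet it is never estimated faster than an unrestricted function of two continuous variables. If $\alpha$ is a Liouville number, so that $\mu=\infty$, no polynomial rate is attainable.

### 2.2 The threshold for any number of terms

**Theorem 2.** *Under Conditions (A1)–(A3), let $d\ge2$. For Lebesgue almost every $b\in\mathcal B$:*

*(i) if $s\ge4$ and $d\le s+1$, then $R_n\asymp n^{-\nu}$ uniformly in $\kappa\in[0,1]$;*

*(ii) if $s\le3$ or $d>s+1$, and $\kappa=0$, then $n^\nu R_n\to\infty$.*

**Remark 3.** Part (i) loses no logarithmic factor. Each further nuisance link brings its own small divisors, but the number four does not increase with $d$. The other requirement, $d\le s+1$, is already needed to identify linear links.

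## 3 Unknown Indices and the Oracle Property

### 3.1 Estimation of the index coefficients

Let $2\le d\le s$ and $b^0\in\mathcal B$. For $1\le j\le s$, let $\pi_j(l)\in\{1,\ldots,s\}$ be congruent to $j+l$ modulo $s$. Write $\nabla_hg=g(\cdot+h)-g$, and define

$$\phi_{jk}=\Big(\prod\nolimits_{l\ne k}\nabla_{b^0_{k,\pi_j(l)}-b^0_{l,\pi_j(l)}}\Big)\dot m_k^0,\qquad1\le k\le d. \tag{4}$$

The rank condition (A4) requires $\phi_{j1},\ldots,\phi_{jd}$ to be linearly independent on $I$ for each $j$. It holds, for example, if $m_k^0(u)=e^{ku}$ on $J$ and $b^0_{kj}\ne b^0_{lj}$ for all $j$ and $k\ne l$.

**Theorem 3.** *Under Conditions (A1)–(A4), there is $\eta>0$ with the following property. If $L\le\eta$, there are estimators $\widehat b$ and $\widehat m_1$, which use $b^0$ but not $b$, such that for $|b-b^0|\le\eta$:*

*(i) $\sup_{\mathcal F}E|\widehat b-b|^2\le C/n$, uniformly in $b$;*

*(ii) if $d=2$, then $\sup_{\mathcal F}E\|\widehat m_1-m_1\|_I^2\le C\rho_n$, uniformly in $b$;*

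*(iii) if $s\ge4$, then $\sup_{\mathcal F}E\|\widehat m_1-m_1\|_I^2=O(n^{-\nu})$ for almost every $b$.*

**Remark 4.** The lower bounds of Section 2 hold for every radius $L$, so (ii) and (iii) are optimal. In particular, one estimator attains the rate $\rho_n$ throughout the neighborhood without knowing the arithmetic type of the index.

### 3.2 Distance to the oracle estimator

Fix $u\in I$. Let $\widetilde m_{\mathrm{LL}}(u)$ be the local linear estimator of $m_1(u)$ computed from $Y_i-\sum_{l\ge2}m_l(U_{il})X_{il}$ at the true indices. It uses a symmetric Lipschitz density kernel on $[-1,1]$ and a bandwidth $h\asymp n^{-1/5}$.

**Theorem 4.** *Assume Conditions (A1)–(A3) with $\kappa=1$, and let $b\in\mathcal B$. Suppose that $\mathbf X$ is independent of $\mathbf Z$, that $E(X_1X_2)\ne0$, and that each density $f_w$ in (A1) is continuous at $u-b_1^{\mathrm T}w$. Then for some $c>0$,*

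$$\liminf_{n\to\infty}\ \inf_{\widehat m}\sup_{m\in\mathcal F}P\big\{|\widehat m-\widetilde m_{\mathrm{LL}}(u)|\ge cn^{-q/(2q+1)}\big\}\ge1/4.$$

*The same holds if $m-m^0$ is also restricted to a fixed ball of $C^q$ centered at zero.*

**Remark 5.** Section A.1 gives such a design that satisfies the conditions of Ma and Song (2013). With $K_n$ knots, the proof of their Theorem 4 bounds the distance to the oracle by $O_p(n^{-1/2}+K_n^{-q})$, and $K_n\asymp n^{1/(2q)}$ is allowed. By Theorem 4 above, no estimator achieves that bound uniformly over the links. The proof of their Lemma A.4 takes $E\xi_{sl}$ to be of order $1/K_n$, which implicitly uses a bounded joint density for two indices. Their normal limit is not contradicted, since $n^{-q/(2q+1)}=o(n^{-2/5})$ for $q\ge3$. For $q=2$, uniform equivalence to the oracle is impossible.

## 4 Discussion

With one continuous index covariate, identifiability cannot replace the eigenvalue condition (C4). Distinct indices do compensate for collinearity in $\mathbf X$. For almost every index and $d\le s+1$, they restore the univariate rate exactly when there are at least four binary covariates.

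Some questions remain open. For $(s,d)=(2,3)$, $(3,3)$ and $(3,4)$ we prove that the univariate rate fails at $\kappa=0$, but we give no matching upper bound. Theorem 3 is local and omits $d=s+1$. We have not considered adaptation to $q$, exact constants, or the weakest possible overlap condition.

## Appendix

### A.1 Assumptions

The letters $c$ and $C$ denote positive constants free of $n$, $N$ and $\kappa$. We write $A\asymp B$ if $cB\le A\le CB$. The vectors $e_j$ are coordinate vectors, $\mathbf Z=(T,W^{\mathrm T})^{\mathrm T}$, and $Q=\mathbf 1\mathbf 1^{\mathrm T}+\kappa\mathbf I$.

(A1) For each $w\in\{0,1\}^s$, $P(T\in dt,W=w)=f_w(t)dt$. Here $f_w\le C_0$, $f_w=0$ outside $[-C_0,C_0]$, and $f_w\ge c_0$ on $J$.

(A2) Almost surely, $E(\mathbf X\mathbf X^{\mathrm T}\mid\mathbf Z)\succeq c_0Q$ and $\mathbf X\mathbf X^{\mathrm T}\preceq C_0Q$.

(A3) The error $\varepsilon$ is $N(0,1)$ and independent of $(\mathbf Z,\mathbf X)$.

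(A4) $2\le d\le s$, and for each $j$ the $d$ functions in (4) are linearly independent on $I$.

For $d=2$, Condition (A2) holds for $\mathbf X=(1,1+\sqrt\kappa\,\xi)^{\mathrm T}$ with an independent random sign $\xi$.

For Remark 5, let $f_0$ be constant on $[-s-3,s+3]$ and zero elsewhere. Let the other $f_w$ be Lipschitz with support in $[-3,3]$. For all $b\in\mathcal B$, each $U_l$ then has a density that is Lipschitz and bounded below on its support, which is Condition (C1) of Ma and Song. Take $m^0$ smooth. Take $\mathbf X$ bounded, centered and independent of $\mathbf Z$, with nonsingular covariance and $E(X_1X_2)\ne0$. Then their (C2)–(C4) hold, and so does (C5), because the projections in it vanish.

### A.2 Reduction to a Bézout equation

Let $\mathcal W=\{0,1\}^s\cup\{*\}$. For $w\in\{0,1\}^s$ put

$$F_w(t)=\sum\nolimits_lm_l(t+b_l^{\mathrm T}w),\qquad z_{lw}(\omega)=e^{i\omega b_l^{\mathrm T}w}.$$

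Also put $F_*=\sqrt\kappa\,m_1$ and $z_{l*}=\sqrt\kappa\,1\{l=1\}$. Since $q\ge2$, the links in $\mathcal F$ are uniformly bounded and uniformly Lipschitz.

**Lemma A.1.** *Under (A1)–(A3), divide $J$ into $\lceil\sqrt n\rceil$ equal cells. There are estimators $\widehat F_w$, $w\in\mathcal W$, and an event $\Omega_n$ determined by the covariates, with $P(\Omega_n^c)\le Ce^{-c\sqrt n}$, on which*

$$\widehat F_w=F_w+B_w+\xi_w\ \text{ on }J,\qquad\|B_w\|_\infty\le Cn^{-1/2}.$$

*Given the covariates, each $\xi_w$ is constant on cells, with independent centered Gaussian values of variance at most $Cn^{-1/2}$.*

*Proof.* By (A2), $\mathbf X=Q^{1/2}\widetilde{\mathbf X}$, where $\widetilde{\mathbf X}$ lies in the range of $Q$ and $|\widetilde{\mathbf X}|^2\le C_0$. Its conditional second moment is at least $c_0\mathbf I$ on that range.

Let $\Omega_n$ be the event that each combination of a cell and a level $w$ has at most $C\sqrt n$ observations and a Gram matrix at least $c\sqrt n\,\mathbf I$ on that range. Bernstein's inequality for the entries and a union bound give the stated probability.

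In each combination, regress $Y$ on $\widetilde{\mathbf X}$. For every $t$ in the cell, this estimates $Q^{1/2}\{m_l(t+b_l^{\mathrm T}w)\}_{l\le d}$ with bias $O(n^{-1/2})$ and covariance $O(n^{-1/2})$. Since $\mathbf 1\mathbf 1^{\mathrm T}\preceq Q$ and $\kappa e_1e_1^{\mathrm T}\preceq Q$, both $\mathbf 1$ and $\sqrt\kappa e_1$ have the form $Q^{1/2}v$ with $|v|\le1$. Inner products with these vectors $v$ give $\widehat F_w$ and, at level $0$, $\widehat F_*$. ∎

Write $\|H\|_-^2=\int_{\mathbb R}|H(\omega)|^2(1+\omega^2)^{-1}d\omega$. A *filter* for $b$ is a family $(H_w)_{w\in\mathcal W}$ of entire functions of exponential type at most $1$, with $\|H_w\|_-<\infty$, such that on $\mathbb R$

$$\sum\nolimits_wH_wz_{lw}=0\quad(l\ge2),\qquad\sum\nolimits_wH_wz_{1w}=i\omega M(\omega) \tag{A.1}$$

for a bounded function $M$. Its cost is

$$\mathcal C_n(H)=\sup_\omega\frac{|1-M(\omega)|^2}{(1+\omega^2)^q}+\frac1n\Big(1+\sum\nolimits_w\|H_w\|_-^2\Big).$$

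**Lemma A.2.** *Under (A1)–(A3), each filter $H$ for $b$ defines an estimator such that, when the true coefficients are $b'\in\mathcal B$,*

$$\sup\nolimits_{\mathcal F}E\|\widehat m_1-m_1\|_I^2\le C(1+n|b-b'|^2)\,\mathcal C_n(H).$$

*Proof.* For $u\in I$, the function $H_w(\omega)(e^{i\omega u}-1)/(i\omega)$ is entire of type at most $2$. Its $L^2(\mathbb R)$ norm is at most $C\|H_w\|_-$. By the Paley–Wiener theorem it equals $\int_JK_{wu}(t)e^{i\omega t}dt$, with $\|K_{wu}\|_2\le C\|H_w\|_-$. Define

$$\widehat m_1(u)=1_{\Omega_n}\operatorname{Re}\sum\nolimits_w\int_JK_{wu}\widehat F_w.$$

Write $m_l(t)=\int e^{i\omega t}\check m_l(\omega)d\omega$, where $\check m_l\in L^1\cap L^2$. Let $F_w$ be computed at $b$. Fubini's theorem and (A.1) give

$$\sum\nolimits_w\int_JK_{wu}F_w=\int\check m_1(\omega)M(\omega)(e^{i\omega u}-1)d\omega.$$

The loss of the real part of this function is at most $2\pi\int|1-M|^2|\check m_1|^2$. This is at most $C$ times the first term of the cost.

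On $\Omega_n$, the function $\widehat F_w-F_w-\xi_w$ is bounded by $C(n^{-1/2}+|b-b'|)$. By Cauchy–Schwarz on each cell, $\int K_{wu}\xi_w$ has conditional variance at most $C\|K_{wu}\|_2^2/n$. The event $\Omega_n^c$ contributes $O(1/n)$. Adding these terms proves the lemma. ∎

We call $\int g(t)e^{i\omega t}dt$ the transform of $g$. Fix a smooth function supported in $[-1/4,1/4]$, with integral one and vanishing moments of orders $1,\ldots,q-1$. Its transform $\Lambda$ is a Schwartz function on $\mathbb R$ and satisfies

$$|1-\Lambda(\omega)|\le C|\omega|^q,\qquad|\Lambda(x+iy)|\le C(1+|x|)^{-1}e^{|y|/4}. \tag{A.2}$$

### A.3 Proofs of Theorem 1 and Corollaries 1 and 2

Put $\omega_k=2\pi k/|a_1|$ for $k\in\mathbb Z$.

*Proof of Theorem 1(i).* Let $N$ be the largest integer with $S_N/n\le N^{-2q}$. It exists because $S_1=0$ and $v_k\ge1/2$. Then $\rho_n\le2N^{-2q}$ and $S_{N+1}/n>(N+1)^{-2q}$. We can therefore choose $t_k\in[0,v_k/n]$, $1\le k\le N$, with $\sum t_k=(N+1)^{-2q}$.

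For a small constant $c_1$, let $\theta_k=\pm c_1\sqrt{t_k}$ and $g(u)=\sum_{k\le N}\theta_k\cos\omega_ku$. Let $\chi$ be a fixed smooth cutoff equal to one on the ranges of all indices. Set

$$m_1=m_1^0+\chi g,\qquad m_2=m_2^0-\chi g,\qquad m_l=m_l^0\quad(l\ge3).$$

Since $\|\chi g\|_{H^q}^2\le C\sum k^{2q}\theta_k^2\le Cc_1^2$, these links lie in $\mathcal F$.

We have $\omega_k(U_1-U_2)=\pm2\pi k\{W_1+\alpha^{\mathrm T}(W_2,\ldots,W_s)^{\mathrm T}\}$. Hence (A2) gives

$$(X_1\cos\omega_kU_1-X_2\cos\omega_kU_2)^2\le C_0\{(\cos\omega_kU_1-\cos\omega_kU_2)^2+2\kappa\}\le C/v_k.$$

Two sample laws that differ in one sign thus have Kullback–Leibler divergence at most $Cc_1^2$.

The interval $I$ contains a full period, on which the cosines are orthogonal to each other and to constants. By Bessel's inequality, the loss is at least $(|a_1|/2)\sum(\widehat\theta_k-\theta_k)^2$, where the $\widehat\theta_k$ are the cosine coefficients of $\widehat m_1-m_1^0$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $R_n\ge c\sum t_k\ge c\rho_n$. ∎

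*Proof of Theorem 1(ii).* Fix $N$ with $S_N<\infty$. Put $\Delta_0=\sqrt\kappa$ and $\Delta_j(\omega)=e^{i\omega a_j}-1$ for $1\le j\le s$. We will solve

$$\sum\nolimits_{j=0}^sG_j\Delta_j=i\omega M \tag{A.3}$$

with each $G_j$ the transform of a smooth function supported in $[-1/2,1/2]$. A filter is then given by

$$H_*=G_0,\qquad H_{e_j}=e^{-i\omega b_{2j}}G_j,\qquad H_0=-\sum\nolimits_{j\ge1}G_j,$$

with all other $H_w$ equal to zero.

*Step 1: the multiplier.* Let $\Phi(\omega)=\Lambda(\omega)\sin(a_1\omega/2)/(a_1\omega/2)$. This is a Schwartz function with $\Phi(\omega_k)=1\{k=0\}$. Define

$$M(\omega)=\Lambda(\omega/N)-\sum\nolimits_{|k|\ge N}\Lambda(\omega_k/N)\Phi(\omega-\omega_k).$$

Then $M(\omega_k)=0$ for $|k|\ge N$. Since $|a_1|\le1/20$, both $\Phi$ and $M$ are transforms of smooth functions supported in $[-0.3,0.3]$.

The inequality $|\Lambda(\omega_k/N)|\le C(1+|\omega|/N)^{-1}(1+|\omega-\omega_k|)$ gives $|M(\omega)|\le C(1+|\omega|/N)^{-1}$. For $|\omega|\le N$, the sum defining $M$ is $O(N^{-q})$, because $|\omega_k|\ge2N$ in each term. Together with (A.2), this yields

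$$|1-M(\omega)|\le CN^{-q}(1+|\omega|)^q,\qquad\|i\omega M\|_-^2\le CN. \tag{A.4}$$

*Step 2: interpolation at the zeros of $\Delta_1$.* For $0<|k|<N$, let $\psi_k^2=\sum_{j\ne1}|\Delta_j(\omega_k)|^2$. Then $\psi_k^2\ge1/v_{|k|}>0$. For $j\ne1$ put

$$G_j(\omega)=\sum_{0<|k|<N}i\omega_kM(\omega_k)\frac{\overline{\Delta_j(\omega_k)}}{\psi_k^2}\,\Phi(\omega-\omega_k).$$

Since $\sum_k|\Phi(\omega-\omega_k)|\le C$, Cauchy–Schwarz gives

$$\|G_j\|_-^2\le C\sum_{0<|k|<N}\frac{\omega_k^2}{\psi_k^2}\int\frac{|\Phi(\omega-\omega_k)|}{1+\omega^2}d\omega\le CS_N.$$

The remainder $\Theta=i\omega M-\sum_{j\ne1}G_j\Delta_j$ vanishes at every $\omega_k$, including $\omega_0=0$. It satisfies $\|\Theta\|_-^2\le C(N+S_N)$.

*Step 3: division by $\Delta_1$.* The function $\Theta$ is the transform of a smooth $\vartheta$ supported in $[-1/2,1/2]$. All Fourier coefficients of $\sum_{\ell\in\mathbb Z}\vartheta(t+\ell a_1)$ vanish, so this sum is zero. Consequently

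$$g_1(t)=\sum\nolimits_{\ell\ge1}\vartheta(t+\ell a_1)=-\sum\nolimits_{\ell\le0}\vartheta(t+\ell a_1)$$

is supported in $[-1/2,1/2]$. Also $g_1(t-a_1)-g_1(t)=\vartheta(t)$, so its transform $G_1$ satisfies $G_1\Delta_1=\Theta$. This proves (A.3).

Let $\chi_1$ be a fixed smooth function, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Then $g_1=\chi_1\sum_{1\le\ell\le2/|a_1|}\vartheta(\cdot+\ell a_1)$. Translations and multiplication by $\chi_1$ are bounded on the Sobolev space $H^{-1}(\mathbb R)$, so $\|G_1\|_-\le C\|\Theta\|_-$.

By (A.4), the filter has cost at most $C\{N^{-2q}+(N+S_N)/n\}$. We have $N\le4S_N$ for $N\ge2$, and $N/n\le N^{-2q}$ for $N=1$. Apply Lemma A.2 and minimize over $N$. ∎

*Proof of Corollary 1.* If $s=1$, then $S_N=(N-1)/\kappa$ for $N\ge2$, and $\rho_n\asymp r_n$. Now let $r=s-1\ge1$ and $N\ge2$. Put $A_j=\#\{1\le k<N:\langle k\alpha\rangle\le2^{-j}\}$. Summing a geometric series for each $k$ shows that

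$$S_N\asymp\sum\nolimits_{j\ge0:\ 4^j\kappa\le1}4^jA_j. \tag{A.5}$$

Partition the torus into $2^{jr}$ equal cubes. One cube contains at least $N2^{-jr}$ of the points $k\alpha$, $0\le k<N$. Taking differences gives $A_j\ge N2^{-jr}/2$ whenever $2^{jr}\le N/2$. Hence $S_N\ge c\bar S(N)$, where

$$\bar S(N)=\begin{cases}N\min(N,\kappa^{-1/2}),&r=1,\\ N\log\{2\min(N,1/\kappa)\},&r=2,\\ N,&r\ge3.\end{cases}$$

The infimum of $N^{-2q}+\bar S(N)/n$ has order $r_n$, which proves (i).

Suppose next that $\langle k\alpha\rangle\ge c\widetilde N^{-1/r}$ for $1\le k<N$, with some $\widetilde N\ge N$. The points $k\alpha$, $0\le k<N$, are then separated by this distance. So $A_j=0$ if $2^{-j}<c\widetilde N^{-1/r}$, and otherwise $A_j\le C\widetilde N2^{-jr}$ by comparing volumes. By (A.5), $S_N\le C\bar S(\widetilde N)$.

For badly approximable $\alpha$ take $\widetilde N=N$, which proves (ii). For almost every $\alpha$, the Borel–Cantelli lemma allows $\widetilde N=N\log^2(2N)$. Dividing the optimal $N$ by $\log^2(2n)$ and rounding up proves (iii). ∎

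*Proof of Corollary 2.* We use the classical inequalities $\langle k_{j-1}\alpha\rangle<1/k_j$ and $\langle k\alpha\rangle>1/(2k_j)$ for $1\le k<k_j$; see Johnstone and Raimondo (2004, Section 2.1). The first gives $S_N\ge k_j^2$ for $k_{j-1}<N\le k_j$. By the second, the points $k\alpha$, $0\le k<k_j$, are $1/(2k_j)$-separated modulo one. Hence $S_{k_j}\le2\sum_{\ell\ge1}(2k_j/\ell)^2\le Ck_j^2$. The formula for $R_n$ follows from Theorem 1.

At $n=k_j^{2q}k_{j+1}^2$, every term in the minimum is at least $k_j^{-2q}$. The upper limit is therefore at least $-q/(q+\mu-1)$. This settles $\mu=\infty$, because $R_n$ is bounded.

For finite $\mu$, take $\lambda>\mu-1$ and $x=n^{1/(2q+2\lambda)}$. The first $k_j\ge x$ satisfies $k_j\le Cx^\lambda$. Thus $R_n\le Cn^{-q/(q+\lambda)}$, and we let $\lambda\downarrow\mu-1$. ∎

### A.4 Proof of Theorem 2

Write $\zeta=x+iy$. Double integrals are with respect to $dx\,dy$. We use the following one-variable case of Théorème 1 of Skoda (1972); see also Siu (2017).

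**Skoda's theorem.** *Let $g=(g_1,\ldots,g_r)$, $r\ge2$, be entire functions, let $\varphi$ be subharmonic on $\mathbb C$, and let $\delta>0$. Suppose that $f$ is entire and $A=\iint|f|^2|g|^{-4-2\delta}e^{-\varphi}<\infty$. Then $f=\sum h_jg_j$ for entire functions $h_j$ satisfying*

$$\iint|h|^2|g|^{-2-2\delta}e^{-\varphi}\le(1+1/\delta)A.$$

The next lemma supplies the bound on $A$.

**Lemma A.3.** *Let $D\ge1$ be an integer and $\gamma=1+1/(2D)$. For $a\in[-1,1]^D$ put $\Pi(\zeta)=\prod_{j=1}^D|e^{i\zeta a_j}-1|^{-\gamma}$. For almost every $a$ and every $r_0>0$, there is $C$ such that*

$$\iint_{|x|\le R,\ |y|\le1,\ |\zeta|\ge r_0}\Pi\le CR\qquad\text{for all }R\ge1.$$

*Proof.* It suffices to take the $a_j$ independent and uniform on $\{\tau\le|t|\le1\}$, for a fixed $\tau\in(0,1)$. For $0<|y|\le1$ put $\Psi_y(t)=(|y|+\langle t\rangle)^{-\gamma}$. This function has period one and mean at most $C|y|^{-1/(2D)}$. The identity

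$$|e^{i\zeta t}-1|^2=(e^{-yt}-1)^2+4e^{-yt}\sin^2(xt/2)$$

shows that $\Pi(\zeta)\asymp\prod_j\Psi_y(xa_j/2\pi)$. By independence,

$$E\,\Pi(\zeta)\le C(1+1/|x|)^D|y|^{-1/2}. \tag{A.6}$$

Also, $\Pi$ is bounded where $|y|$ is bounded away from zero. So $\Pi$ is almost surely integrable on compact subsets of the strip that avoid the origin. It remains to bound the integral over $R\le|x|\le2R$ by $CR$ for all large dyadic $R$. Put $y_R=R^{-1/(2D)}$.

*The region $|y|\le y_R$.* By (A.6), the expected integral is at most $CR^{1-1/(4D)}$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, the integral is at most $R$ for all large dyadic $R$.

*The region $y_R\le|y|\le1$.* Let $p_y$ be the convolution of $\Psi_y$ with the Fejér kernel of degree $\lceil1/|y|\rceil-1$. This kernel has mass at least $c$ on $[-|y|,|y|]$. A shift of that size changes $\Psi_y$ by at most a factor $2^\gamma$. Hence $\Psi_y\le Cp_y$, and

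$$\Pi(x+iy)\le C\prod\nolimits_jp_y(xa_j/2\pi)=\sum\nolimits_{\mathbf k\in\mathbb Z^D,\ |\mathbf k|_\infty\le1/y_R}c_{\mathbf k}(y)e^{ix\mathbf k^{\mathrm T}a}. \tag{A.7}$$

The right side is nonnegative, and $c_{\mathbf 0}(y)\le C|y|^{-1/2}$.

For $\mathbf k\ne\mathbf 0$, the event $|\mathbf k^{\mathrm T}a|<|\mathbf k|_\infty^{-D}$ has probability at most $C|\mathbf k|_\infty^{-D-1}$. These probabilities are summable over $\mathbb Z^D$. Almost surely, therefore, $|\mathbf k^{\mathrm T}a|\ge c|\mathbf k|_\infty^{-D}$ for all $\mathbf k\ne\mathbf 0$. For large $R$, each term of (A.7) with $\mathbf k\ne\mathbf 0$ then has frequency at least $cR^{-1/2}>1/R$ in absolute value.

Integrate (A.7) over $x\in\mathbb R$ against $\{\sin(x/2R)/(x/2R)\}^2$. This weight is bounded below on $|x|\le2R$ and has integral $2\pi R$. Its transform vanishes outside $[-1/R,1/R]$, so only the constant term survives. We obtain $\int_{|x|\le2R}\Pi\,dx\le CR|y|^{-1/2}$, and integration in $y$ finishes the proof. ∎

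*Proof of Theorem 2(i).* The lower bound is Corollary 1(i). For the upper bound we construct a filter with $H_*=0$, which serves for every $\kappa$. Put $a_{lj}=b_{1j}-b_{lj}$ for $l\ge2$, and let $D=s(d-1)$ and $\delta=1/D\le1/4$. For almost every $b$, all $a_{lj}$ are nonzero and Lemma A.3 applies to the array $(a_{lj})$.

*Step 1: eliminating the nuisance links.* We use successive differences, a standard device for ridge functions (Diaconis and Shahshahani, 1984). Since $d-1\le s$, there are injections $\pi:\{2,\ldots,d\}\to\{1,\ldots,s\}$. For each one, expand the multilinear polynomial

$$\prod\nolimits_{l=2}^d\big(e^{-i\zeta b_{l,\pi(l)}}t_{\pi(l)}-1\big)=\sum\nolimits_{w\in\{0,1\}^s}c_{\pi w}(\zeta)\,t^w.$$

Substituting $t_j=e^{i\zeta b_{kj}}$ gives $\sum_wc_{\pi w}z_{kw}=0$ for $k\ge2$, and

$$\sum\nolimits_wc_{\pi w}z_{1w}=P_\pi(\zeta):=\prod\nolimits_{l=2}^d(e^{i\zeta a_{l,\pi(l)}}-1).$$

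All the $P_\pi$ vanish at the origin, so we need one more relation. Let $\mathcal D(\zeta)$ be the determinant of $(z_{lw})$ with rows $l\le d$ and columns $w\in\{0,e_1,\ldots,e_{d-1}\}$. All entries are $1+O(\zeta)$. Subtracting one column from the others shows that each cofactor is $O(\zeta^{d-2})$. It also shows that $P_0=\mathcal D/\zeta^{d-1}$ is entire, with

$$P_0(0)=i^{d-1}\det(1,b_{l1},\ldots,b_{l,d-1})_{l\le d}.$$

This value is nonzero for almost every $b$.

Let $c_{0w}$ be the $(1,w)$ cofactor divided by $\zeta^{d-2}$, and let $c_{0w}=0$ for the remaining $w$. Then $\sum_wc_{0w}z_{kw}$ equals $\zeta P_0$ for $k=1$ and zero for $k\ge2$. All the functions $c_{\pi w}$ and $c_{0w}$ are entire, of type at most $1/20$, and bounded on $\mathbb R$.

*Step 2: size of the generators.* Let $g$ consist of $P_0$ and all the $P_\pi$. Then $|g(\zeta)|\le Ce^{|y|/10}$. Each pair $(l,j)$ satisfies $\pi(l)=j$ for exactly a fraction $1/s$ of the injections. A maximum is at least a geometric mean, so

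$$|g(\zeta)|\ge\max_\pi|P_\pi(\zeta)|\ge\prod\nolimits_{l\ge2}\prod\nolimits_{j\le s}|e^{i\zeta a_{lj}}-1|^{1/s}. \tag{A.8}$$

In particular, $|g|\ge c$ for $|y|\ge1$.

Because $s\ge4$, we have $(4+2\delta)/s\le1+1/(2D)$. Thus (A.8) gives $|g|^{-4-2\delta}\le C\Pi$ for $|y|\le1$. Near the origin, $|g|\ge|P_0|\ge c$. Lemma A.3 now yields

$$\iint_{|x|\le R,\ |y|\le1}|g|^{-4-2\delta}\le CR,\qquad R\ge1. \tag{A.9}$$

*Step 3: division.* Apply Skoda's theorem with $f(\zeta)=\Lambda(\zeta/N)$ and $\varphi=|y|$. By (A.2),

$$|f|^2e^{-\varphi}\le C(1+|x|/N)^{-2}e^{-|y|/2}.$$

The region $|y|\ge1$ contributes at most $CN$ to $A$. By (A.9), the strip contributes at most $C\sum_{j\ge0}4^{-j}2^jN\le CN$. Since $|g|^{-2-2\delta}\ge ce^{-|y|/4}$, we obtain entire functions with

$$\Lambda(\zeta/N)=h_0P_0+\sum\nolimits_\pi h_\pi P_\pi,\qquad\iint|h|^2e^{-5|y|/4}\le CN.$$

The mean value inequality on unit discs shows that these functions have type at most $5/8$, and that $\int_{\mathbb R}|h|^2\le CN$.

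Set $H_w=ih_0c_{0w}+i\zeta\sum_\pi h_\pi c_{\pi w}$. By Step 1, this is a filter with $M(\omega)=\Lambda(\omega/N)$ and $\sum_w\|H_w\|_-^2\le CN$. Its cost is at most $C(N^{-2q}+N/n)$. Take $N\asymp n^{1/(2q+1)}$ and apply Lemma A.2. ∎

*Proof of Theorem 2(ii).* For $s\le3$, use Corollary 1(i). If $d>s+1$, the vectors $(1,b_l^{\mathrm T})$, $l\ge2$, span $\mathbb R^{s+1}$ for almost every $b$. Hence $\sum_l\lambda_lU_l=0$ for some constants with $\lambda_1=1$. When $\kappa=0$, (A2) forces $X_1=\cdots=X_d$. With $\chi$ as in the proof of Theorem 1(i), add $c_1\lambda_lu\chi(u)$ to each $m_l^0$. For small $c_1$ the new links lie in $\mathcal F$ and give the same law of the data. Therefore $R_n\ge c$. ∎

### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For $S\subset\{1,\ldots,d\}$ put $w_j(S)=\sum_{l\in S}e_{\pi_j(l)}$. This is a binary vector because $d\le s$. For a trial value $b'$ define

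$$\mathcal A_j(b')F(t)=\sum\nolimits_S(-1)^{d-|S|}F_{w_j(S)}\Big(t-\sum\nolimits_{l\in S}b'_{l,\pi_j(l)}\Big),$$

$$\mathcal L(b',F)=\max_j\sup_{u\in I}\Big|\int_0^u\mathcal A_j(b')F(t)\,dt\Big|.$$

If $F$ is generated by $(b,m)$, then

$$\mathcal A_j(b')F=\sum\nolimits_{k=1}^d\Big(\prod\nolimits_{l=1}^d\nabla_{b_{k,\pi_j(l)}-b'_{l,\pi_j(l)}}\Big)m_k.$$

In the factor with $l=k$, use $\nabla_tm_k=t\int_0^1\dot m_k(\cdot+vt)\,dv$. By Sobolev embedding, $\dot m_k^0$ is Hölder of order $1/2$ and $\|\dot m_k-\dot m_k^0\|_\infty\le CL$. For $b$ and $b'$ within $\eta$ of $b^0$, it follows that, uniformly on $I$,

$$\mathcal A_j(b')F=\sum\nolimits_k(b_{k,\pi_j(k)}-b'_{k,\pi_j(k)})\phi_{jk}+O\{(L+\sqrt\eta)|b-b'|\}.$$

Every entry of $b-b'$ appears for some $j$. By (A4), for small $\eta$ and $L\le\eta$, we get $\mathcal L(b',F)\asymp|b-b'|$.

Construct $\widehat F$ from the first half of the sample. Let $\widehat b$ minimize $\mathcal L(\cdot,\widehat F)$ over a finite $n^{-1/2}$-net of the ball of radius $\eta$ about $b^0$, and put $\widehat b=b^0$ off $\Omega_n$. On $\Omega_n$,

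$$|\widehat b-b|\le C(n^{-1/2}+\Xi),\qquad\Xi=\max_w\sup_{u,v\in J}\Big|\int_u^v(\widehat F_w-F_w)\Big|.$$

The integral of $\xi_w$ interpolates a Gaussian random walk of total variance $O(1/n)$. Doob's inequality and Lemma A.1 give $E|\widehat b-b|^4\le Cn^{-2}$, which proves (i).

Let $\sigma(b')$ be the infimum of $\mathcal C_n(H)$ over filters for $b'$. It lies in $[1/n,2]$, since $H=0$ is a filter. For each of the finitely many values of $\widehat b$, choose $\widetilde b$ in the ball to minimize $(1+n|b'-\widehat b|^2)\sigma(b')$ within a factor two. Choose a filter for $\widetilde b$ of cost at most $2\sigma(\widetilde b)$, and apply it to the second half of the sample. By Lemma A.2, its conditional risk is at most

$$\begin{aligned}C(1+n|\widetilde b-b|^2)\sigma(\widetilde b)&\le C(1+n|\widehat b-b|^2)(1+n|\widetilde b-\widehat b|^2)\sigma(\widetilde b)\\&\le C(1+n|\widehat b-b|^2)^2\sigma(b).\end{aligned}$$

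The risk is therefore at most $C\sigma(b)$. For $d=2$, (A4) implies $b_1^0\ne b_2^0$, so $|a_1|$ is bounded below on a small ball. The filters constructed for Theorems 1(ii) and 2(i) now give (ii) and (iii). ∎

*Proof of Theorem 4.* Let $\delta_n=n^{-1/(2q+1)}$, so that $h\le C_1\delta_n$ for some $C_1$. Let $\chi_2$ be smooth, compactly supported and equal to one on $[-C_1,C_1]$. Compare $m^0$ with the links obtained by adding

$$g(v)=c_1\delta_n^q\chi_2\{(v-u)/\delta_n\}$$

to $m_2^0$. For small $c_1$, this perturbation lies in the required balls. The Kullback–Leibler divergence is at most $Cc_1^2n\delta_n^{2q+1}=Cc_1^2$, so we may make the total variation distance at most $1/2$.

Let $\lambda_i$ be the local linear weights. They depend only on the covariates and vanish unless $|U_{i1}-u|\le h$. For such $i$ and large $n$, we have $g(U_{i2})=c_1\delta_n^q1\{a^{\mathrm T}W_i=0\}$, where $a=b_1-b_2$. On the same data, the two oracles thus differ by $c_1\delta_n^q|V_n|$, where

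$$V_n=\sum\nolimits_i\lambda_iX_{i2}1\{a^{\mathrm T}W_i=0\}.$$

The kernel averages that define $V_n$ have variance $O\{1/(nh)\}$. Continuity of the densities and symmetry of the kernel give, in probability,

$$V_n\to\frac{E(X_1X_2)}{E(X_1^2)}\cdot\frac{\sum_{w:\,a^{\mathrm T}w=0}f_w(u-b_1^{\mathrm T}w)}{\sum_wf_w(u-b_1^{\mathrm T}w)}.$$

The limit is nonzero because $f_0(u)\ge c_0$. For small $c$, with probability tending to one, no number is within $c\delta_n^q$ of both oracles. The two error probabilities of any estimator therefore sum to at least $1/2-o(1)$. ∎
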